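# The Distance Behind Fragility

Claude

*Autonomous unpublished manuscript*

### Axioms for Optimal Transport and Wasserstein Fragility Measures

Long, Sim and Zhou characterize by five axioms the criteria that are fragility measures for *some* probability distance. We determine when that distance is an optimal transport cost, and we recover the cost from the criterion. We consider continuous outcomes, integrable under a fixed baseline distribution, on a closed subset of $\mathbb R^N$. Neither the outcomes nor the support need be bounded. Subadditivity is replaced by a hierarchy of inequalities on joint constraints, and the full hierarchy characterizes transport from a population with heterogeneous costs. For the distances used in practice, finitely many levels suffice. Order two, with a reversibility axiom, characterizes type-1 Wasserstein distances for possibly degenerate ground metrics. Order three, with axioms of attribution and attainability, characterizes costs that vanish exactly on the diagonal. For a baseline that is uniform on $S$ distinct points, order $S+1$ with attribution characterizes all costs that vanish on the diagonal. Counterexamples show that these orders cannot be lowered (for $S\ge2$ in the last case).

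*Key words:* robust satisficing, fragility measure, representation theorem, optimal transport, Wasserstein distance

## 1. Introduction

*"A journey of a thousand miles begins beneath one's feet (千里之行，始於足下)"* – Lao Tzu

A model that guards against a wrong distribution must say how far one distribution is from another. In data-driven optimization the usual answer is a transport cost, which reduces a worst case over distributions to an average of worst cases over points (Mohajerin Esfahani and Kuhn 2018, Blanchet and Murthy 2019, Gao and Kleywegt 2023). What does this choice assume about the decision maker, and can her ground cost be read from her evaluations?

Long, Sim and Zhou (2020, 2023) evaluate an uncertain constraint by its *fragility*, the largest expected violation per unit of distance from a baseline distribution. Their representation theorem (Theorem 1 of the 2020 version) concerns bounded outcomes. It identifies fragility measures with the lower semi-continuous functionals that are monotone, positively homogeneous, subadditive, pro-robust and anti-fragile. The distance it delivers is an abstract support function, whereas their data-driven models use the Wasserstein metric. Their portfolio model also has unbounded outcomes, which the theorem excludes. Later work verifies the five axioms for new criteria (e.g., Zhao et al. 2026), or starts from a transport penalty and studies the resulting risk measure (e.g., Kupper et al. 2023). We know of no axioms on a fragility measure that single out the Wasserstein distance.

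In this paper, we give such axioms. We prove a representation theorem whose conclusion is an explicit transport distance, for outcomes that are continuous but possibly unbounded. The stronger conclusion requires additional axioms, and ours are both necessary and sufficient. Subadditivity becomes a consequence. We also show in what sense the cost is unique, and that the orders of our inequalities are the lowest possible.

Our inequalities are the alternation conditions of Choquet (1954), and the use of all orders at once has close precedents. For finitely many alternatives, the Williams–Daly–Zachary theorem characterizes expected maxima by alternating derivatives (see McFadden 1981). Galichon and Salanié (2022) show that the conjugate of such an expected maximum is a transport cost. Ressel (2013) and Molchanov and Strokorb (2016, Theorems 3.3 and 4.1) prove positively homogeneous analogues, the latter on locally compact spaces. Part (a) of our theorem adapts this line of ideas to a prescribed baseline and to unbounded outcomes. These results produce a *random* cost. Our main contribution, parts (b)–(d), produces a deterministic cost attached to the baseline from inequalities of a fixed finite order.

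Our work is related to several other results. The case of a single cost function corresponds to the representation of maxitive functionals (see Kupper and Zapata 2024). The lattice argument in part (c) follows the characterization of Lipschitz seminorms in Rieffel (1999), which builds on work of Weaver. Our second-order inequality is submodularity, whose link with convexity is studied by Marinacci and Montrucchio (2008) and, for risk measures, by Wang and Yu (2026). Bowles and Ghoussoub (2018) characterize weak transport costs by letting both marginals vary, whereas a fragility measure provides only one baseline.

**Notation.** The support $\mathcal Z\subseteq\mathbb R^N$ is closed, and $\mathcal P_0$ is the set of Borel distributions on it. The baseline is $\hat{\mathbb P}\in\mathcal P_0$, with expectation $\hat{\mathbb E}$. We write $\vee$ and $\wedge$ for pointwise maximum and minimum, and set $\inf\emptyset=\infty$. The set $\mathcal C_b$ consists of the bounded continuous functions on $\mathcal Z$, and $\mathcal H$ of the nonnegative continuous functions with compact support. The outcome space $\mathcal L$ is any vector space of continuous $\hat{\mathbb P}$-integrable functions that contains $\mathcal C_b$ and is closed under $\vee$.

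## 2. Motivating the Axioms

A probability distance from the baseline is a function $\Delta:\mathcal P_0\to[0,\infty]$ with $\Delta(\hat{\mathbb P})=0$. It *generates* the fragility measure
$$
\rho(v)=\inf\{k>0 \mid \mathbb E_{\mathbb P}[v]\le k\Delta(\mathbb P)\ \text{ for all }\mathbb P\in\mathcal P_0\text{ under which }v\text{ is integrable}\}.
$$
As in Long et al. (2020), we associate with any functional $\rho:\mathcal L\to[0,\infty]$ the quantity
$$
\mu(v)=\inf\{\tau\in\mathbb R\mid \rho(v-\tau)\le1\}.
$$
We call it the *required target*. It is the lowest $\tau$ at which the constraint $v\le\tau$ has fragility at most one.

For the Wasserstein distance from an empirical distribution on $\hat z_1,\dots,\hat z_S$,
$$
\mu(v)=\frac1S\sum_{s=1}^S\sup_{y\in\mathcal Z}\{v(y)-\|y-\hat z_s\|\}.
$$
Imposing the two constraints $v\le\tau$ and $w\le\tau$ amounts to imposing $v\vee w\le\tau$. Each sample is then charged only for the worse of the two. Hence the extra target needed to add $w$, namely $\mu(v\vee w)-\mu(v)$, can only fall as $v$ becomes more demanding.

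The five axioms do not imply this behavior. Consider the essential riskiness index of Zhang et al. (2019), $\rho(v)=\inf\{k\ge0\mid\hat{\mathbb E}[v\vee(-k)]\le0\}$, on three equally likely states. Then
$$
\mu(1,1,0)=\tfrac23,\qquad \mu(2,1,0)=\mu(1,2,0)=1,\qquad \mu(2,2,0)=\tfrac32 .
$$
Adding $w=(1,2,0)$ costs $1/3$ on top of $(1,1,0)$, but $1/2$ on top of $(2,1,0)$. This suggests that transport distances can be recognized from the way they price joint constraints.

## 3. Transport-based Fragility Measures

Let $\Theta$ be a Polish space of *types* with a Borel distribution $\mathbb Q$. A *cost* is a function $c:\Theta\times\mathcal Z\to[0,\infty]$ such that each $c(\theta,\cdot)$ is lower semi-continuous and the set
$$\{c\ge u\}:=\{\theta\mid c(\theta,y)\ge u(y)\ \ \forall y\in\mathcal Z\}$$
is Borel for every continuous $u$. Every jointly lower semi-continuous $c\geq 0$ is a cost. Define
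$$
\Delta_c(\mathbb P)=\inf_{\pi}\int c\,d\pi,\qquad v^c(\theta)=\sup_{y\in\mathcal Z}\{v(y)-c(\theta,y)\},
$$
where $\pi$ ranges over the couplings of $\mathbb Q$ and $\mathbb P$.

**Definition 1 (Transport Distances).** The function $\Delta_c$ is

1. a *transport distance* if $\Delta_c(\hat{\mathbb P})=0$;
2. a *Kantorovich distance* if $\Theta=\mathcal Z$, $\mathbb Q=\hat{\mathbb P}$ and $c(x,x)=0$ for all $x$, and a *definite* one if in addition $c(x,y)>0$ whenever $x\ne y$;
3. a *Wasserstein distance* if it is a Kantorovich distance and $c$ is a *ground metric*, meaning a pointwise supremum of continuous pseudometrics on $\mathcal Z$.

A ground metric may vanish at distinct points and may take the value $\infty$. Every norm gives a ground metric. The $p$th power of the type-$p$ Wasserstein metric is a definite Kantorovich distance. A general transport distance allows units of mass at the same location to face different costs.

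**Definition 2.** A functional $\rho:\mathcal L\to[0,\infty]$ is *admissible* if it has the following properties:

1. **Monotonicity:** $v\ge w$ implies $\rho(v)\ge\rho(w)$.
2. **Positive homogeneity:** $\rho(\lambda v)=\lambda\rho(v)$ for $\lambda>0$.
3. **Pro-robustness:** $v\le0$ implies $\rho(v)=0$.
4. **Anti-fragility:** $\hat{\mathbb E}[v]>0$ implies $\rho(v)=\infty$.
5. **Lower semi-continuity:** $v_n\uparrow v$ pointwise in $\mathcal L$ implies $\rho(v_n)\to\rho(v)$.

These are the axioms of Long et al. (2020) without subadditivity, and with the mode of convergence made explicit. If $\mathcal Z$ is compact, monotonicity and Dini's theorem make the last property equivalent to lower semi-continuity in the supremum norm.

For the new axioms, write $\nabla_wF(v)=F(v)-F(v\vee w)$.

**Definition 3.** An admissible $\rho$ with required target $\mu$ is

1. **of order $m$** if $\nabla_{w_1}\cdots\nabla_{w_m}\mu(v)\le0$ for all $v,w_1,\dots,w_m\in\mathcal L$ that are bounded above;
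2. **attainable** if $\rho(u-\tau)<\infty$ whenever $u\in\mathcal H$ and $\tau>\hat{\mathbb E}[u]$;
3. **attributable** if for each $u\in\mathcal H$ there is a bounded Borel function $u^*\ge0$ on $\mathcal Z$ with
$$\mu(u\vee w)\ge\hat{\mathbb E}[u^*\vee w]\quad\forall w\in\mathcal H,\qquad \mu(u\vee t)=\hat{\mathbb E}[u^*\vee t]\quad\forall t\in[0,\infty);$$
4. **reversible** if for each $u\in\mathcal H$ and $\tau>\mu(u)$ there is $w\in\mathcal C_b$ with $w\ge u-\tau$, $\rho(w)\le1$ and $\rho(-w)\le1$.

Since $\nabla_w\nabla_w=\nabla_w$, each order implies the lower ones. Order one follows from monotonicity. Order two is the diminishing cost of added constraints seen in Section 2, and it gives
$$
\mu(v\vee w)+\mu(v\wedge w)\le\mu(v)+\mu(w).\tag{1}
$$
Order three says that the saving from covering two constraints together shrinks when a third is already in force.

Attainability is a partial converse of anti-fragility: a target above the baseline mean has finite fragility. Attribution asks that the required target can be allocated to the baseline states. The allocation $u^*$ must never overstate a joint constraint, and it must be exact when the second constraint is deterministic. Reversibility asks that a strictly acceptable constraint follow from one that is acceptable in both directions.

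**Theorem 1 (Axioms of Transport Fragility).** *Let $\rho:\mathcal L\to[0,\infty]$.*

*(a) $\rho$ is generated by a transport distance if and only if it is admissible and of every order.*

*(b) $\rho$ is generated by a definite Kantorovich distance if and only if it is admissible, attributable, attainable and of order $3$.*

*(c) $\rho$ is generated by a Wasserstein distance if and only if it is admissible, reversible and of order $2$.*

*(d) Suppose $\hat{\mathbb P}$ is uniform on $S$ distinct points. Then $\rho$ is generated by a Kantorovich distance if and only if it is admissible, attributable and of order $S+1$.*

*Moreover, in each case $\rho$ is subadditive, and for all $v\in\mathcal L$ and $\mathbb P\in\mathcal P_0$,*
$$
\mu(v)=\mathbb E_{\mathbb Q}[v^c],\qquad \Delta_c(\mathbb P)=\sup\{\mathbb E_{\mathbb P}[w]\mid w\in\mathcal C_b,\ \rho(w)\le1\}.\tag{2}
$$

The last expression in (2) is the support function of Long et al. (2020), taken over $\mathcal C_b$. The theorem evaluates it as an optimal transport cost. Parts (a)–(c) hold for every baseline, and the orders in (b) and (c) depend on neither the sample size nor the dimension. For Kantorovich costs that are neither definite nor ground metrics, we give a characterization only for the baselines in (d).

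The cost can also be recovered from the criterion. For $u\in\mathcal H$, $h\in\mathcal H\cup\{1\}$ and $\epsilon>0$, let
$$
R_\epsilon(u,h)=\frac{\mu(u\vee\epsilon h)-\mu(u)}{\epsilon}.
$$

**Theorem 2 (Identification of the Cost).** *Let the transport distance $\Delta_c$ generate $\rho$.*

*(a) For every $u\in\mathcal H$, we have $\mathbb Q[c\ge u]=\lim_{\epsilon\downarrow0}R_\epsilon(u,1)$. Thus $\rho$ determines the law of $c(\theta,\cdot)$ on the $\sigma$-algebra generated by these events.*

*(b) If $\Delta_c$ is a definite Kantorovich distance, then every Kantorovich distance $\Delta_{c'}$ generating $\rho$ has $c'(x,\cdot)=c(x,\cdot)$ for $\hat{\mathbb P}$-almost every $x$.*

*(c) If $\Delta_c$ is a Wasserstein distance, then the largest ground metric generating $\rho$ is*
$$d(x,y)=\sup\{|w(x)-w(y)|\mid w\in\mathcal C_b,\ \rho(w)\le1,\ \rho(-w)\le1\},\tag{3}$$
*and $c(x,\cdot)=d(x,\cdot)$ for $\hat{\mathbb P}$-almost every $x$.*

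### 3.1. Sharpness of the axioms

The orders in Theorem 1 cannot be lowered, even on finite supports and even if subadditivity is assumed.

**Proposition 1.** *There are admissible subadditive functionals on finite supports that are, respectively:*

1. *attributable and of order $S$ but not of order $S+1$, with a baseline uniform on $S$ points, for any given $S\ge2$;*
2. *attributable, attainable and of order $2$, but not of order $3$;*
3. *reversible but not of order $2$;*
4. *attainable and of every order, but generated by no Kantorovich distance.*

The first item shows that (d) is sharp and that no fixed finite order can replace the hierarchy in (a). The second and third show that (b) and (c) are sharp. The fourth shows that attribution and reversibility cannot be omitted. The examples are in Appendix B.

## 4. Implications for Robustness Optimization

Although the axioms involve only continuous outcomes, they identify any regular distance completely.

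**Corollary 1.** *Let $\Delta$ be a convex, weakly lower semi-continuous probability distance, and let $\rho$ be the fragility measure it generates on $\mathcal C_b$. Then $\Delta$ itself belongs to a class in Theorem 1 if and only if $\rho$ has the corresponding properties, with the baseline restricted as before in (d). In that case $\Delta=\Delta_c$ on $\mathcal P_0$, so the two also generate the same fragility for all bounded measurable outcomes.*

The norm-based and Wasserstein models of Long et al. (2020) fall under both (b) and (c). This includes their portfolio model on $\mathcal Z=\mathbb R^N$. The GRC-sum criterion of Ben-Tal et al. (2017) has the cost $(\|y-x\|-r)^+$ and falls under (d) with $S=1$. The essential riskiness index in Section 2 violates (1), so no transport distance generates it.

Their dynamic model uses the Kullback–Leibler divergence, whose fragility measure is the riskiness index of Aumann and Serrano (2008). It falls under (a). On a finite support, this is the familiar link between entropy and the logit model (see Galichon and Salanié 2022).

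**Proposition 2.** *For every baseline, $D_{KL}(\cdot\,\|\,\hat{\mathbb P})$ is a transport distance.*

## A. Proof of Results

We use two elementary facts.

* **(F1)** If upper semi-continuous functions decrease pointwise on a compact set, their maxima decrease to the maximum of the limit.
* **(F2)** On a separable metric space, the supremum of a family of continuous functions equals the supremum of a countable subfamily.

Let $\mathcal D\subseteq\mathcal H$ consist of $0$ and the finite maxima of the functions $y\mapsto(a-b\|y-q\|)^+$, where $a,b>0$ are rational and $q\in\mathbb R^N$ has rational coordinates. This countable family is closed under $\vee$ and under $u\mapsto(u-r)^+$ for rational $r>0$. Every lower semi-continuous function $\mathcal Z\to[0,\infty]$ is the supremum of the members of $\mathcal D$ below it. Hence every cost satisfies
$$
c(\theta,y)=\sup_{u\in\mathcal D}u(y)\,\mathbf 1_{\{c\ge u\}}(\theta)\tag{4}
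$$
and is jointly Borel. For continuous $v$, the function $v^c$ is Borel, because $\{v^c\le t\}=\{c\ge v-t\}$.

A jointly lower semi-continuous $c\ge0$ is indeed a cost. The complement of $\{c\ge u\}$ is the union over $n$ of the closed sets $\{\theta\mid\min_{\|y\|\le n}(c(\theta,y)-u(y))\le-1/n\}$.

**Lemma 1.** *If $\rho$ is admissible, then $\mu$ is monotone, $\mu(v+t)=\mu(v)+t$ for $t\in\mathbb R$, and $\hat{\mathbb E}[v]\le\mu(v)\le\sup v$. Also, $\mu(v_n)\uparrow\mu(v)$ whenever $v_n\uparrow v$ in $\mathcal L$. For $k>0$, we have $\rho(v)\le k$ if and only if $\mu(v/k)\le0$. Two admissible functionals of order $2$ coincide if their required targets agree on $\mathcal H$.*

*Proof.* The first sentence follows from the definition of $\mu$, monotonicity, anti-fragility and pro-robustness. If $\mu(v)\le0$, then $\rho(v-1/n)\le1$ for all $n$, so $\rho(v)\le1$. The converse is clear, and homogeneity gives the statement for general $k$. If $v_n\uparrow v$ and $\tau=\sup_n\mu(v_n)<\infty$, then $\rho(v_n-\tau)\le1$ for all $n$, so $\mu(v)\le\tau$.

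For the last claim, we show that the values of $\mu$ on $\mathcal H$ determine $\mu$. If $v$ is bounded, then $v-\inf v$ is an increasing limit of members of $\mathcal H$. If $v$ is bounded above, then (1) gives
$$
0\le\mu(v\vee(-n))-\mu(v)\le-n-\mu(v\wedge(-n))\le\hat{\mathbb E}[(-n-v)^+]\to0 .
$$
Finally, $v\wedge n\uparrow v$ for every $v\in\mathcal L$. $\square$

The next lemma is a version of the duality in Blanchet and Murthy (2019) and Gao and Kleywegt (2023), which we prove for our class of costs.

**Lemma 2.** *For every cost $c$, the infimum defining $\Delta_c$ is attained, and*
$$
\Delta_c(\mathbb P)=\sup_{v\in\mathcal C_b}\{\mathbb E_{\mathbb P}[v]-\mathbb E_{\mathbb Q}[v^c]\}.\tag{5}
$$
*If $\Delta_c(\hat{\mathbb P})=0$, then the functional $\rho$ generated by $\Delta_c$ is admissible, subadditive and of every order, and (2) holds.*

*Proof.* Refine the topology of $\Theta$ to a Polish topology with the same Borel sets in which the sets $\{c\ge u\}$, $u\in\mathcal D$, are clopen (Kechris 1995, 13.1 and 13.3). By (4), $c$ is then jointly lower semi-continuous. For such nonnegative costs, Kantorovich duality (Villani 2009, Theorems 4.1 and 5.10) states that the infimum is attained. It also states that the infimum equals the supremum of $\mathbb E_{\mathbb P}[v]-\mathbb E_{\mathbb Q}[f]$ over bounded continuous $v,f$ with $v(y)-f(\theta)\le c(\theta,y)$. Every such $f$ dominates $v^c$, which gives "$\le$" in (5). Integrating $v^c(\theta)\ge v(y)-c(\theta,y)$ against a coupling of finite cost gives "$\ge$".

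Now let $\Delta_c(\hat{\mathbb P})=0$, and let $(\theta,X)$ be a coupling of $\mathbb Q$ and $\hat{\mathbb P}$ with zero cost. For $v\in\mathcal L$ we have $v^c(\theta)\ge v(X)$ almost surely, so the negative part of $v^c$ is integrable. We claim that
$$
\sup\{\mathbb E_{\mathbb P}[v]-\Delta_c(\mathbb P)\mid v\text{ is }\mathbb P\text{-integrable}\}=\mathbb E_{\mathbb Q}[v^c].\tag{6}
$$
The inequality "$\le$" follows by integration as above. For the reverse, fix an integer $\ell\geq 1$ and let $f=(v^c\wedge\ell)-1/\ell$, which is integrable. The Borel set $\{(\theta,y)\mid v(y)-c(\theta,y)\ge f(\theta)\}$ has nonempty sections. By the Jankov–von Neumann theorem (Kechris 1995, 18.1), it has a $\mathbb Q$-measurable selection $y(\theta)$. Let $Y_n=y(\theta)$ on $E_n=\{\|y(\theta)\|\le n\}$, and $Y_n=X$ otherwise. Then $v(Y_n)$ is integrable, and
$$
\mathbb E[v(Y_n)]-\mathbb E[c(\theta,Y_n)]\ge\mathbb E[f(\theta)\mathbf 1_{E_n}]+\mathbb E[v(X)\mathbf 1_{E_n^c}]\to\mathbb E_{\mathbb Q}[f].
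$$
Letting $\ell\to\infty$ proves (6).

The feasible $k$ in the definition of $\rho$ form a closed, upward closed subset of $(0,\infty)$. By (6), for $k>0$ we have $\rho(v)\le k$ if and only if $\mathbb E_{\mathbb Q}[(v/k)^c]\le0$. This gives the first identity in (2), and then (5) gives the second. It also gives monotonicity and, by monotone convergence, lower semi-continuity. The other admissibility properties are immediate from the definition of $\rho$. Since $v\mapsto v^c$ is convex, the set $\{\rho\le1\}$ is convex, and homogeneity yields subadditivity.

Finally, $(v\vee w)^c=v^c\vee w^c$, and real numbers satisfy
$$
\sum_{I\subseteq\{1,\dots,m\}}(-1)^{|I|}\Big(a\vee\max_{i\in I}b_i\Big)=-\Big(\min_ib_i-a\Big)^+.\tag{7}
$$
To see this, write each maximum as $a+\int_a^\infty\big(1-\prod_{i\in I}\mathbf 1_{\{b_i\le t\}}\big)dt$. Taking $a=v^c(\theta)$ and $b_i=w_i^c(\theta)$ and integrating shows that $\rho$ is of order $m$. $\square$

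Call a function $F$ on $\mathcal H$ *$m$-monotone* if $\nabla_{w_1}\cdots\nabla_{w_j}F\ge0$ for all $0\le j\le m$ and $w_1,\dots,w_j\in\mathcal H$. If $\rho$ is of order $m+1$, then $R_\epsilon(\cdot,h)=-\nabla_{\epsilon h}\mu/\epsilon$ is $m$-monotone.

**Lemma 3.** *Let $\rho$ be admissible and of order $2$. Then $g(u)=\lim_{\epsilon\downarrow0}R_\epsilon(u,1)$ exists for all $u\in\mathcal H$, and $g(0)=1$. The map $t\mapsto g((u-t)^+)$ is nondecreasing and right-continuous on $[0,\infty)$, and*
$$
\mu(u)=\int_0^\infty\big(1-g((u-t)^+)\big)\,dt.\tag{8}
$$
*If $u_n\uparrow u$ in $\mathcal H$, then $g(u_n)\downarrow g(u)$. If $\rho$ is of order $m+1$, then $g$ is $m$-monotone.*

*Proof.* The function $\varphi(t)=\mu(u\vee t)$, $t\ge0$, is $1$-Lipschitz, and
$$\varphi(t+\epsilon)-\varphi(t)=\epsilon R_\epsilon((u-t)^+,1).$$
This increment is nondecreasing in $t$, because $R_\epsilon(\cdot,1)$ is nonincreasing. So $\varphi$ is convex, with right derivative $g((u-t)^+)$. Since $\varphi(t)=t$ for $t\geq\max u$, we obtain (8) and $g(0)=1$.

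Convexity also gives $g=\inf_\epsilon R_\epsilon(\cdot,1)$. If $u_n\uparrow u$, then $R_\epsilon(u_n,1)\downarrow R_\epsilon(u,1)$ by Lemma 1. Exchanging the two infima gives $g(u_n)\downarrow g(u)$. The last claim follows by letting $\epsilon\downarrow0$. $\square$

**Lemma 4.** *Let $\rho$ be admissible and of order $2$. Suppose that Borel sets $A_u\subseteq\Theta$, $u\in\mathcal D$, satisfy $\mathbb Q[A_u]=g(u)$ and $A_{u\vee w}=A_u\cap A_w$ up to null sets. After a modification of these sets on a null set,*
$$c(\theta,y)=\sup\{u(y)\mid u\in\mathcal D,\ \theta\in A_u\}$$
*is a cost, and $\Delta_c$ is a transport distance that generates $\rho$.*

*Proof.* Set $A_0=\Theta$ and remove one Borel null set from all the other $A_u$, so that $A_{u\vee w}=A_u\cap A_w$ holds exactly. Each $c(\theta,\cdot)$ is lower semi-continuous. We claim that for $u\in\mathcal D$,
$$
\{c\ge u\}=\bigcap_{n}A_{(u-1/n)^+}.
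$$
The inclusion "$\supseteq$" is clear. Conversely, suppose $c(\theta,\cdot)\ge u$. By compactness of the support of $u$, finitely many $w\in\mathcal D$ with $\theta\in A_w$ have a maximum $\bar w\ge(u-1/n)^+$. Then $\theta\in A_{\bar w}\subseteq A_{(u-1/n)^+}$.

For continuous $u$, the set $\{c\ge u\}$ is the intersection of the sets $\{c\ge w\}$ over $w\in\mathcal D$ with $w\le u^+$. Hence $c$ is a cost. By Lemma 3, $\mathbb Q[c\ge u]=g(u)$, first for $u\in\mathcal D$ and then for $u\in\mathcal H$.

For $t\ge0$ we have $\{u^c\le t\}=\{c\ge(u-t)^+\}$, so (8) gives $\mathbb E_{\mathbb Q}[(u^c)^+]=\mu(u)$ on $\mathcal H$. Letting $u$ increase to the constant $1$ gives
$$\mathbb E_{\mathbb Q}\big[(1-\inf\nolimits_yc(\theta,y))^+\big]=1.$$
Thus $\inf_yc(\theta,y)=0$ almost surely, and $u^c\ge0$ almost surely. Therefore $\mathbb E_{\mathbb Q}[v^c]=\mu(v)$ on $\mathcal H$, and then on $\mathcal C_b$ by increasing limits and translation. By (5),
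$$\Delta_c(\hat{\mathbb P})=\sup_{v\in\mathcal C_b}\{\hat{\mathbb E}[v]-\mu(v)\}=0.$$
Lemmas 1 and 2 now show that $\Delta_c$ generates $\rho$. $\square$

**Proof of Theorem 1.** We begin with necessity. Lemma 2 gives admissibility, all orders and the final assertion of the theorem.

For a Kantorovich distance, $w^c\ge w$, and $t^c=t$ for constants $t$. Hence $u^*=u^c$ is an attribution.

If $c$ is definite and $u\in\mathcal H$, then (F1) on the support of $u$ gives $\sup_y\{u(y)-kc(x,y)\}\downarrow u(x)$ as $k\to\infty$. So $k\mu(u/k)\downarrow\hat{\mathbb E}[u]$. For $\tau>\hat{\mathbb E}[u]$ it follows that $\rho(u-\tau)\le k$ for large $k$, which is attainability.

If $d$ is a ground metric, (F2) provides continuous pseudometrics $d_n\uparrow d$. For $u\in\mathcal H$, the triangle inequality and (F1) on the support of $u$ give
$$
u\le u^{d_n}\in\mathcal C_b,\qquad |u^{d_n}(x)-u^{d_n}(y)|\le d_n(x,y),\qquad u^{d_n}\downarrow u^d.\tag{9}
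$$
Let $\Delta_d$ generate $\rho$, and let $\tau>\mu(u)=\hat{\mathbb E}[u^d]$. Choose $n$ with $\hat{\mathbb E}[u^{d_n}]\le\tau$ and put $w=u^{d_n}-\hat{\mathbb E}[u^{d_n}]$. Then $w\ge u-\tau$ and $(\pm w)^d=\pm w$, so $\mu(\pm w)=0$. This is reversibility.

We turn to sufficiency.

*Part (a).* Here $g$ is $m$-monotone for every $m$. Given distinct $u_1,\dots,u_n\in\mathcal D$, assign to the point of $\{0,1\}^n$ whose ones are indexed by $J$ the nonnegative mass
$$
\Big(\prod_{i\notin J}\nabla_{u_i}\Big)g\Big(\bigvee_{j\in J}u_j\Big),
$$
where the empty maximum is $0$. Because $\nabla_wF(v)+F(v\vee w)=F(v)$, these masses are consistent and sum to $g(0)=1$. Kolmogorov's theorem gives a distribution $\mathbb Q$ on $\Theta=\{0,1\}^{\mathcal D}$ under which the sets $A_u=\{\theta_u=1\}$ satisfy $\mathbb Q[\bigcap_iA_{u_i}]=g(\bigvee_iu_i)$. The sets $A_u\cap A_w$ and $A_{u\vee w}$ and their intersection all have probability $g(u\vee w)$. So the two sets agree almost surely, and Lemma 4 applies.

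*Part (b).* Let $A_u=\{u^*=0\}\subseteq\mathcal Z$. Attribution and dominated convergence give
$$
g(u)=\hat{\mathbb P}[A_u],\qquad R_\epsilon(u,h)\ge\hat{\mathbb E}[h\mathbf 1_{A_u}]\quad\forall h\in\mathcal H.\tag{10}
$$
If $\tau>\hat{\mathbb E}[h]$, attainability and Lemma 1 give $\hat{\mathbb E}[h]\le\mu(\epsilon h)/\epsilon\le\tau$ for small $\epsilon$. Hence
$$
R_\epsilon(0,h)\to\hat{\mathbb E}[h]\quad\text{as }\epsilon\downarrow0,\qquad\forall h\in\mathcal H.\tag{11}
$$

The main step is to show that $\mu$ determines the location of $A_u$. Let $K\subseteq\mathcal Z$ be compact and nonempty, and let $h_n=(1-n\operatorname{dist}(\cdot,K))^+$. Take any $h'\in\mathcal H$ with $h'\le\mathbf 1_{\mathcal Z\setminus K}$. The inequality $\nabla_u\nabla_{\epsilon h_n}\nabla_{\epsilon h'}\mu(0)\le0$ reads
$$
R_\epsilon(u,h_n)+R_\epsilon(u,h')-R_\epsilon(u,h_n\vee h')\le R_\epsilon(0,h_n)+R_\epsilon(0,h')-R_\epsilon(0,h_n\vee h').
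$$
By (11), the right side tends to $\hat{\mathbb E}[h_n\wedge h']\le\delta_n:=\hat{\mathbb E}[h_n-\mathbf 1_K]$. Also, $R_\epsilon(u,h_n\vee h')\le R_\epsilon(u,1)\to\hat{\mathbb P}[A_u]$. With (10), this gives
$$
\limsup_{\epsilon\downarrow0}R_\epsilon(u,h_n)\le\delta_n+\hat{\mathbb P}[A_u]-\hat{\mathbb E}[h'\mathbf 1_{A_u}].
$$
Letting $h'\uparrow\mathbf 1_{\mathcal Z\setminus K}$ and using (10) again, we obtain
$$
\hat{\mathbb P}[A_u\cap K]\le\liminf_{\epsilon\downarrow0}R_\epsilon(u,h_n)\le\limsup_{\epsilon\downarrow0}R_\epsilon(u,h_n)\le\hat{\mathbb P}[A_u\cap K]+\delta_n,\tag{12}
$$
where $\delta_n\to0$.

Each $R_\epsilon(\cdot,h_n)$ is $2$-monotone, so by (12) the map $u\mapsto\hat{\mathbb P}[A_u\cap K]$ is $2$-monotone. This holds for every $K$, and $\hat{\mathbb P}[A_0]=1$. By inner regularity, almost surely
$$
\mathbf 1_{A_u}+\mathbf 1_{A_w}-1\le\mathbf 1_{A_{u\vee w}}\le\mathbf 1_{A_u}\wedge\mathbf 1_{A_w}.
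$$
That is, $A_{u\vee w}=A_u\cap A_w$ almost surely. Lemma 4, with $\Theta=\mathcal Z$ and $\mathbb Q=\hat{\mathbb P}$, yields a cost $c$ such that $\Delta_c$ generates $\rho$.

If $K\subseteq\{u>0\}$, then $R_\epsilon(u,h_n)=0$ for large $n$ and small $\epsilon$, so $\hat{\mathbb P}[A_u\cap K]=0$. Thus $u=0$ almost surely on $A_u$, and $c(x,x)=0$ for almost every $x$.

By (2) and (11), for $h\in\mathcal D$ the mean of $x\mapsto\sup_y\{h(y)-kc(x,y)\}$ decreases to $\hat{\mathbb E}[h]$ as $k\to\infty$. These functions dominate $h$ almost surely, so they decrease to $h$ almost surely. Hence, for almost every $x$, the equality $c(x,y)=0$ implies $h(y)\le h(x)$ for all $h\in\mathcal D$, which forces $y=x$. On an exceptional Borel null set of $x$, replace $c(x,y)$ by $\|x-y\|$. This leaves $\Delta_c$ unchanged and makes it a definite Kantorovich distance.

*Part (c).* Let
$$\mathcal W=\{w\in\mathcal C_b\mid\mu(w)=\hat{\mathbb E}[w],\ \mu(-w)=-\hat{\mathbb E}[w]\}.$$
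This set contains $0$ and is closed under negation and under adding constants. For $w,w'\in\mathcal W$, (1) gives
$$
\mu(w\vee w')+\mu(w\wedge w')\le\hat{\mathbb E}[w\vee w']+\hat{\mathbb E}[w\wedge w'].
$$
Since $\mu\ge\hat{\mathbb E}$, equality holds term by term. The same applies to $-w$ and $-w'$, so $\mathcal W$ is closed under $\vee$ and $\wedge$.

The members of $\mathcal W$ with mean zero are exactly the $w\in\mathcal C_b$ with $\rho(\pm w)\le1$. So (3) defines the ground metric $d(x,y)=\sup_{w\in\mathcal W}|w(x)-w(y)|$. By Lemmas 1 and 2, it suffices to prove $\mu(u)=\hat{\mathbb E}[u^d]$ for $u\in\mathcal H$.

For $\tau>\mu(u)$, reversibility provides, after adding $\tau$, a function $w\in\mathcal W$ with $w\ge u$ and $\hat{\mathbb E}[w]=\tau$. Then $u^d\le w^d=w$. Hence $\hat{\mathbb E}[u^d]\le\mu(u)$.

For the reverse inequality, use (F2) to choose $w_j\in\mathcal W$ such that $d_n(x,y)=\max_{j\le n}|w_j(x)-w_j(y)|$ increases to $d$. Each function $u(y)-d_n(\cdot,y)$ lies in $\mathcal W$. Taking $y$ in a countable dense set shows that $u^{d_n}$ is an increasing limit of members of $\mathcal W$. Lemma 1 and (9) then give
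$$\mu(u)\le\mu(u^{d_n})=\hat{\mathbb E}[u^{d_n}]\downarrow\hat{\mathbb E}[u^d].$$

*Part (d).* Call $\chi:\mathcal H\to\{0,1\}$ a *character* if $\chi(0)=1$ and $\chi(u\vee w)=\chi(u)\chi(w)$. We first prove the following.

$(*)$ *An integer-valued $(n+1)$-monotone function $F$ with $F(0)=n$ is a sum of $n$ characters.*

We use induction on $n$, the case $n=0$ being trivial. If $F$ takes only the values $0$ and $n$, then $F/n$ is a character by $2$-monotonicity. Otherwise choose $a\in\mathcal H$ with $0<F(a)<n$ and write
$$F=F(\cdot\vee a)+\nabla_aF.$$
Both terms are $n$-monotone and have value at most $n-1$ at $0$, so the induction hypothesis applies to each.

Let $G=Sg$. The identity $g(u)=\hat{\mathbb P}[u^*=0]$ in (10) uses only attribution. Hence $G$ is integer-valued and $S$-monotone, with $G(0)=S$. We claim that $G$ is a sum of $S$ characters. This does not follow directly from $(*)$, which would need one more order.

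Since $G(u)=S$ exactly when $\mu(u)=0$, and $\mu(u\vee w)\le\mu(u)+\mu(w)$ on $\mathcal H$, the function $\chi_0=\mathbf 1_{\{G=S\}}$ is a character. This proves the claim for $S=1$.

If $2\le G(a)\le S-1$ for some $a$, then $G(\cdot\vee a)$ is $S$-monotone with value at most $S-1$ at $0$. Likewise, $\nabla_aG$ is $(S-1)$-monotone with value at most $S-2$ at $0$. Applying $(*)$ to both proves the claim.

In the remaining case, $S\ge2$ and $G$ takes values in $\{0,1,S\}$. On $\mathcal B=\{G=1\}$, write $u\sim w$ if $G(u\vee w)=1$. For $u\in\mathcal B$, the function $G(u\vee\cdot)$ is a character by $(*)$. Thus $u\sim w$ and $u\sim w'$ imply $G(u\vee w\vee w')=1$, and hence $w\sim w'$. So $\sim$ is an equivalence relation.

Suppose there were $S+1$ pairwise inequivalent elements $w_1,\dots,w_{S+1}$ of $\mathcal B$. By Lemma 3, there are $b_i>0$ such that $G((w_i-t)^+)$ equals $1$ for $0\le t<b_i$ and $S$ for $t\ge b_i$. Put
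$$b=\min_ib_i,\qquad u_i=(w_i-b_i+b)^+,\qquad u_I=\bigvee_{i\in I}u_i.$$
For $0\le t<b$, the function $(u_i-t)^+$ lies in $\mathcal B$ and below $w_i$, so it is equivalent to $w_i$. Hence $G((u_I-t)^+)$ equals $1$ if $|I|=1$ and $0$ if $|I|\ge2$. For $t\ge b$ it equals $S$, because $\chi_0$ is a character. By (8), $S\mu(u_I)$ equals $b(S-1)$ if $|I|=1$ and $bS$ if $|I|\ge2$. Therefore
$$
S\,\nabla_{u_1}\cdots\nabla_{u_{S+1}}\mu(0)=-bS+b(S+1)>0,
$$
which contradicts order $S+1$.

So there are $r\le S$ classes. With representatives $w_1,\dots,w_r$, we have
$$
G=\sum_{j=1}^rG(w_j\vee\cdot)+(S-r)\chi_0 .
$$
This is clear where $G\le1$. Where $G(w)=S$, it holds because $1\ge G(w_j\vee w)\ge G(w_j)+G(w)-G(0)=1$. The claim is proved.

Write $G=\sum_{s=1}^S\chi_s$. Apply Lemma 4 with $\mathbb Q$ uniform on $\Theta=\{1,\dots,S\}$ and $A_u=\{s\mid\chi_s(u)=1\}$. A zero-cost coupling of $\mathbb Q$ and $\hat{\mathbb P}$ is $1/S$ times a doubly stochastic matrix. By Birkhoff's theorem, its support contains a permutation. We may therefore label the baseline points so that $c(s,\hat z_s)=0$. Assign the cost $c(s,\cdot)$ to $\hat z_s$, and the cost $\|x-\cdot\|$ to every other $x\in\mathcal Z$. The resulting Kantorovich distance equals $\Delta_c$. $\square$

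**Proof of Theorem 2.** (a) A zero-cost coupling shows that $u^c\ge0$ and $\epsilon^c=\epsilon$ almost surely. By (2),
$$R_\epsilon(u,1)=\mathbb E_{\mathbb Q}[(1-u^c/\epsilon)^+]\to\mathbb Q[u^c\le0]=\mathbb Q[c\ge u].$$
These events are closed under finite intersections, so their probabilities determine the law.

(b) Both $u^c$ and $u^{c'}$ are attributions, and (12) holds for any attribution. Hence $\{c\ge u\}$ and $\{c'\ge u\}$ have the same measure inside every compact set, and so they agree almost surely. The claim follows from (4).

(c) We showed above that $\Delta_d$ generates $\rho$. Let $e\le c$ be a continuous pseudometric and let $w=e(\cdot,y)\wedge n$. Then $(\pm w)^c=\pm w$, so $w\in\mathcal W$. It follows that $d\ge c$. For $u\in\mathcal D$, the functions $u^d\le u^c$ have the same mean $\mu(u)$, so they agree almost surely. Now apply (4). $\square$

**Proof of Corollary 1.** Necessity follows from Theorem 1. For sufficiency, note that $\rho$ is admissible on $\mathcal C_b$, with $\mu(v)=\sup_{\mathbb P}\{\mathbb E_{\mathbb P}[v]-\Delta(\mathbb P)\}$. Extend $\Delta$ by $\infty$ to all finite signed measures. The extension is proper, convex and weakly lower semi-continuous. The Fenchel–Moreau theorem gives $\Delta(\mathbb P)=\sup_{v\in\mathcal C_b}\{\mathbb E_{\mathbb P}[v]-\mu(v)\}$, which equals $\Delta_c(\mathbb P)$ by (2) and (5). $\square$

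**Proof of Proposition 2.** The divergence is convex and weakly lower semi-continuous, and its conjugate on $\mathcal C_b$ is $\mu(v)=\log\hat{\mathbb E}[e^v]$ (Dupuis and Ellis 1997, Section 1.4). We can write
$$
\mu(v)=\int_0^\infty\frac{e^{-s}-F_s(v)}{s}\,ds,\qquad F_s(v)=\exp\big(-s\hat{\mathbb E}[e^v]\big).
$$
Consider a Poisson process on $\mathcal Z\times(0,\infty)$ whose intensity is $s\hat{\mathbb P}$ times Lebesgue measure. Then $F_s(v)$ is the probability of the event $E_v$ that no point lies under the graph of $e^v$. Since $E_{v\vee w}=E_v\cap E_w$, the difference $\nabla_{w_1}\cdots\nabla_{w_m}F_s(v)$ is the probability of $E_v\setminus\bigcup_iE_{w_i}$, which is nonnegative. So $\rho$ is of every order, and Corollary 1 applies. $\square$

## B. Failure of the Representation at Lower Orders

**Proof of Proposition 1.** On a finite support, let $\mu$ be real-valued, convex and monotone, with $\mu(0)=0$, $\mu(v+t)=\mu(v)+t$ and $\mu\ge\hat{\mathbb E}$. Then $\rho(v)=\inf\{k>0\mid\mu(v/k)\le0\}$ is admissible and subadditive (Long et al. 2020, Proposition 2). By convexity and continuity, $\rho(v)\le1$ if and only if $\mu(v)\le0$, so its required target is $\mu$. The first three examples are of this form.

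*Item 1.* Let $\mathcal Z=\{1,\dots,S+1\}$, with $\hat{\mathbb P}$ uniform on $\{1,\dots,S\}$. Write $v_{(1)}\ge v_{(2)}$ for the two largest coordinates of $v$, and define
$$
S\mu_S(v)=(S-1)v_{(1)}+v_{(2)}=\sum_{i=1}^{S+1}\max_{j\ne i}v_j-\max_jv_j .
$$
For $S\ge2$, this function is convex and $\mu_S\ge\hat{\mathbb E}$.

Given $w_1,\dots,w_S$, choose a maximizer of each, and let $i$ be a point that was not chosen. Deleting $i$ preserves every $\max w_\ell$ and does not raise $\max v$. By (7), the $S$th difference of $\max_{j\ne i}v_j-\max_jv_j$ is nonpositive. So are the differences of the remaining terms, and order $S$ holds. Order $S+1$ fails, because at $v=0$ with the $S+1$ unit vectors the difference equals $1/S$.

For attribution, let $i$ maximize $u$ and choose $s\le S$ with $s\ne i$. Put $u^*_s=u_{(2)}$, and $u^*=u_{(1)}$ elsewhere. Then $\hat{\mathbb E}[u^*\vee t]=\mu_S(u\vee t)$.

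Now let $v=u\vee w$. All values of $u^*\vee w$ are at most $v_{(1)}$, so it suffices to find one baseline point where the value is at most $v_{(2)}$. If $w_s\le v_{(2)}$, then $s$ is such a point. Otherwise $s$ is the only point where $v>v_{(2)}$, and any other baseline point $s'$ has $u^*_{s'}\vee w_{s'}\le v_i\vee v_{s'}\le v_{(2)}$. This argument is valid for arbitrary real vectors $u$ and $w$.

*Item 2.* Take $S=2$ in Item 1 and put $\mu(v)=\mu_2(\bar v)$, where $\bar v=(v_1,v_2,v_3-1)$. Then $\mu(0)=0$ and $\mu\ge\hat{\mathbb E}$. The shift is a bijection that commutes with $\vee$, so order $2$ holds and order $3$ fails.

We have $\mu(u\vee t)=\mu_2(\bar u\vee t)$, and $\bar w=w$ at the baseline points. Hence $(\bar u)^*$ is an attribution, and it is nonnegative because $\bar u_{(2)}\ge0$. Finally, $\mu(u/k)=\hat{\mathbb E}[u]/k$ for $u\ge0$ and $k>u_3$, which gives attainability.

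*Item 3.* Let $\hat{\mathbb P}$ be uniform on $\mathcal Z=\{-1,0,1\}$ and let
$$\mu(v)=\min_{|b|\le1}\max_{z\in\mathcal Z}\{v(z)-bz\}.$$
Reversibility holds with $w(z)=bz$ for a minimizing $b$. For $v(z)=z$, we have $\mu(v)=\mu(-v)=\mu(-|v|)=0$ and $\mu(|v|)=1$. This violates (1).

*Item 4.* Let $\mathcal Z=\{0,1\}$, with $\hat{\mathbb P}$ the point mass at $0$. Let $\mathbb Q$ be uniform on $\{1,2\}$ and $c(\theta,y)=\theta y$. By Lemma 2, the generated functional is admissible, subadditive and of every order. It is attainable because $\mu(u/k)=u(0)/k$ for $u\ge0$ and $k>u(1)$.

For $u(y)=3y/2$ we have $\mathbb Q[c\ge u]=1/2$. Under a Kantorovich distance from a point mass, this probability is $0$ or $1$. By Theorem 2(a), no such distance generates the functional. $\square$
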